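# Moment Relaxations for the Optimal Stopping of Reflected Diffusions: Exponential Convergence for Regular Boundaries and Its Failure at Cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear program for an optimal stopping problem can be relaxed to a finite semidefinite program by using test polynomials of degree at most $M$. This paper studies when the resulting error is exponentially small. The setting is discounted stopping of a uniformly elliptic, obliquely reflected diffusion with polynomial data on a smooth compact domain of any dimension. The stopping boundary is assumed to be nondegenerate and disjoint from the reflecting boundary. Consider the component of the continuation region in which the process starts. If the stopping region has positive density at each of its boundary points, the error is $O(e^{-cM})$, although the value function is not $C^2$ there and the program is told nothing about the boundary. If one of these points is a cusp, the error is at least a fixed power of $1/M$ infinitely often, even with exact moment conditions. These two cases are exhaustive when the stopping region is the closure of its interior, and both occur. Examples show that Hausdorff moment conditions, or regime switching, can destroy the exponential rate.

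**Key Words.** optimal stopping, singular processes, occupation measure, moment relaxation, sums of squares, free boundary, rate of convergence.

**MSC 2020 Classifications.** 60G40, 90C22, 35R35, 41A25.

## 1 Introduction

A diffusion that is confined to a region $E\subset\mathbb R^d$ by reflection satisfies an equation of the form

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)+m(X(t))\,d\xi(t),\qquad X(0)=x_0, \tag{1}$$

in which $W$ is a Brownian motion and the local time $\xi$ increases only when $X\in\partial E$. We consider the choice of a stopping time $\tau$ to maximize

$$J(\tau)=\mathbb E\left[\int_0^\tau e^{-\lambda t}c_0(X(t))\,dt+\int_0^\tau e^{-\lambda t}c_1(X(t))\,d\xi(t)+e^{-\lambda\tau}g(X(\tau))\right]. \tag{2}$$

Helmes and Stockbridge [10], extending [6], expressed such problems as linear programs over occupation measures and solved them numerically by retaining finitely many moments. Their one-dimensional, single-regime computations typically reproduce the exact values to five or six digits. This accuracy is obtained by fixing a threshold, solving the resulting exit problem, and searching over the threshold. In higher dimensions the unknown is a hypersurface, and no such simple search is available.

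The purpose of this paper is to determine when the moment method is that accurate without a search. Under Conditions 2.1 and 2.2 below, the answer is geometric. With semidefinite moment conditions, a regular stopping boundary gives exponential convergence in every dimension. For a fixed problem, a convex program of size polynomial in $\log(1/\eta)$ then yields both the value and a stopping rule to accuracy $\eta$. A single cusp rules out every rate faster than algebraic.

Semidefinite conditions were brought to exit problems by Lasserre and Prieto-Rumeau [14]; see also [11]. The published rates for diffusions that we know of concern a prescribed boundary. Schlosser, Tacchi and Lazarev [20] obtain an algebraic rate, and Schlosser and Tacchi [19] a superpolynomial rate on the ball. The latter proof uses that the value function is smooth and satisfies the dual constraints with equality. Both properties fail for optimal stopping. Even for minimizing one polynomial under regular constraints, the worst-case error has been announced to be of order $M^{-4}$ [4].

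The proof of exponential convergence avoids approximating the value function on all of $E$. Its restriction to the continuation region is continued analytically through the stopping boundary and joined to a strict supersolution at places that the optimally stopped process never visits. The observation that a dual solution may be sharp at the initial point without equalling the value function everywhere is used by Christensen [7]. Local square roots are patched together in static optimization by Bach and Rudi [1], and analytic certificates are truncated to polynomial ones by Zhao and Gan [22]. Our converse combines free boundary estimates with the telescoping extension of Pleśniak [17].

The next section formulates the relaxations and states the main theorem. Sections 3 and 4 prove its two parts. The last two sections treat examples, including those of [10].

## 2 Stochastic Formulation and Moment Relaxations

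### 2.1 Formulation of the relaxations

Let $a=\sigma\sigma^T$. The absolutely continuous and singular generators are

$$Af=\tfrac12\sum_{i,j}a_{ij}\partial_{ij}f+b\cdot\nabla f,\qquad Bf=m\cdot\nabla f,$$

and we put $L=\lambda-A$. The letters $K$ and $c$ denote positive constants that depend on the problem and may change from line to line. Open balls are written $B_r(x)$.

**Condition 2.1**

*i) $\lambda>0$. The functions $q,c_0,c_1,g$ and the entries of $a,b,m$ are polynomials of degree at most $\ell$, where $\ell\ge2$.*

*ii) $E=\{q\ge0\}$ is compact and connected, $a$ is positive definite on $E$, and $m\cdot\nabla q>0$ on $\partial E=\{q=0\}$.*

Equation (1) then defines a Feller process [15]. After a dilation we may assume $E\subset(-1,1)^d$. Let $V(x_0)=\sup_\tau J(\tau)$. The program of [10], restricted to test polynomials of degree at most $M$, is

$$\begin{array}{ll}\text{Max.}&\langle c_0,\mu_0\rangle+\langle c_1,\mu_1\rangle+\langle g,\nu\rangle\\[2pt] \text{S.t.}&f(x_0)=\langle f,\nu\rangle+\langle Lf,\mu_0\rangle-\langle Bf,\mu_1\rangle,\qquad \deg f\le M.\end{array} \tag{3}$$

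We use two versions of it.

In the *exact-moment* version, $\mu_0$ and $\nu$ are finite measures on $E$, and $\mu_1$ is a finite measure on $\partial E$. Denote its value by $V(x_0)+\underline\varepsilon_M$.

For the *semidefinite* version, call $1,q,1-x_1^2,\dots,1-x_d^2$ the weights of $E$. The weights of $\partial E$ are these together with $-q$. For $Y=E$ or $\partial E$, let $Q_M(Y)$ be the set of finite sums of terms $\omega p^2$ of degree at most $M$, where $\omega$ is a weight of $Y$ and $p$ is a polynomial. The variables in (3) are now linear functionals on the polynomials of degree at most $M+\ell$. We require $\mu_0,\nu\ge0$ on $Q_{M+\ell}(E)$ and $\mu_1\ge0$ on $Q_{M+\ell}(\partial E)$. This is a semidefinite program in $O(M^d)$ variables. Denote its value by $V(x_0)+\varepsilon_M$.

Discounted occupation measures are feasible, so $0\le\underline\varepsilon_M\le\varepsilon_M$. A lower bound on $\underline\varepsilon_M$ applies to every relaxation of (3) by necessary moment conditions.

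A *majorant* is a $C^2$ function $v$ such that

$$Lv-c_0\ge0\ \text{ on }E,\qquad v-g\ge0\ \text{ on }E,\qquad -Bv-c_1\ge0\ \text{ on }\partial E. \tag{4}$$

The three left-hand sides are its *slacks*. Itô's formula gives $v\ge V$. A *certificate of order $M$* is a polynomial $v$ of degree at most $M$ whose slacks lie in $Q_{M+\ell}(E)$, $Q_{M+\ell}(E)$ and $Q_{M+\ell}(\partial E)$, respectively. For a certificate, taking $f=v$ in (3) shows that $\varepsilon_M\le v(x_0)-V(x_0)$.

Fix $\varphi=K_1-K_2q$, with $K_2$ and then $K_1$ so large that $-B\varphi>1$ on $\partial E$ and $\varphi,L\varphi>1$ on $E$. A large multiple of $\varphi$ satisfies (4) strictly. Duality under Slater's condition therefore gives, for $M\ge\ell$,

$$\underline\varepsilon_M=\inf\{v(x_0)-V(x_0):\ v\text{ a polynomial majorant},\ \deg v\le M\}. \tag{5}$$

### 2.2 Conditions on the stopping boundary

The function $V$ is continuous. Put

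$$w=V-g,\qquad h=Lg-c_0,\qquad \mathcal C=\{w>0\},\qquad \mathcal S=\{w=0\}.$$

Except in the notation $\partial E$, boundaries of subsets of $E$ are taken relative to $E$. Let $\Gamma=\partial\mathcal C$. We assume $x_0\in\mathcal C$ and let $\mathcal C_0$ be the component of $\mathcal C$ containing $x_0$.

**Condition 2.2** *i) $\Gamma\cap\partial E=\emptyset$. ii) $h>0$ on $\Gamma$.*

We use two classical groups of facts. The first does not need Condition 2.2(ii).

**(F1)** (See [2], [8, Chapter 1], [16, Chapter 6].) The entry time $\tau^*$ of $\mathcal S$ is optimal, and $e^{-\lambda t}V(X(t))$ plus the accumulated reward is a martingale up to $\tau^*$. We have $V\in C^{1,1}(E)$ and $LV-c_0=hI_{\mathcal S}\ge0$ a.e. On $\partial E$ we have $-BV\ge c_1$, with equality on $\partial E\cap\mathcal C$. Finally, $V$ is analytic at every point of $\mathcal C$, including the points on $\partial E$.

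**(F2)** (Caffarelli [5], Kinderlehrer and Nirenberg [12], applied to $wI_\Omega$; see also [3].) Let $\Omega$ be a union of components of $\mathcal C$, and suppose that $E\setminus\Omega$ has positive upper Lebesgue density at $z\in\partial\Omega$. Then near $z$ the set $\partial\Omega$ is an analytic hypersurface, $\Omega$ is one side of it, and $V|_\Omega$ extends analytically across it.

In particular, $w$ and $\nabla w$ vanish on $\Gamma$, and $Lw=-h$ in $\mathcal C$. Also, for a majorant $v$ and $u=v-V$,

$$\mathbb E\left[e^{-\lambda\tau}u(X(\tau))\right]\le u(x_0)\qquad\text{for all }\tau\le\tau^*. \tag{6}$$

Given (i), Condition 2.2(ii) holds whenever $0$ is a regular value of $h$. Indeed, interior points with $h<0$ belong to $\mathcal C$, and $Lw>0$ at these points. If $h(z)=0$ for some $z\in\Gamma$, Hopf's lemma would give $\nabla w(z)\ne0$.

### 2.3 The main theorem

A point $z\in\Gamma$ is *regular* if $\mathcal S$ has positive upper density at $z$. It is a *cusp* if $\mathcal S$ has density zero at $z$ but has positive measure in every neighborhood of $z$.

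**Theorem 2.3** *Suppose Conditions 2.1 and 2.2 hold.*

*(a) If every point of $\partial\mathcal C_0$ is regular, then for all large $M$ there is a certificate $v$ of order $M$ with $v(x_0)-V(x_0)\le Ke^{-cM}$. In particular, $\varepsilon_M\le Ke^{-cM}$.*

*(b) If $\partial\mathcal C_0$ contains a cusp, then there is $k<\infty$ such that $\underline\varepsilon_M\ge M^{-k}$ for infinitely many $M$. If $\mathcal C$ is connected, every $k>d+2$ has this property.*

The only boundary points that are neither regular nor cusps are those near which $\mathcal S$ is a null set. We make no claim about their effect. Excluding them gives an equivalence.

**Corollary 2.4** *Suppose in addition that $\mathcal S$ is the closure of its interior. Then the following are equivalent:*

*(i) $\varepsilon_M=O(M^{-k})$ for every $k$;*

*(ii) $\varepsilon_M=O(e^{-cM})$ for some $c>0$;*

*(iii) $\partial\mathcal C_0$ contains no cusp.*

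The certificates also provide stopping rules.

**Corollary 2.5** *Under Conditions 2.1 and 2.2, let $\eta>0$ and let $v$ be a majorant with $v(x_0)\le V(x_0)+\eta^2$. Then*

$$\tau=\inf\{t:\ v(X(t))-g(X(t))\le\eta\}$$

*satisfies $J(\tau)\ge V(x_0)-K\eta$. In case (a), such a $v$ exists among the certificates of order $O(\log(1/\eta))$ as $\eta\to0$.*

*Proof.* By (F1), nothing is lost before time $\tau\wedge\tau^*$. On $\{\tau\le\tau^*\}$, stopping forfeits $e^{-\lambda\tau}w(X(\tau))\le\eta$, because $V\le v$. On $\{\tau^*<\tau\}$ the conditional loss is at most $Ke^{-\lambda\tau^*}$, and $(v-V)(X(\tau^*))>\eta$. Hence (6) gives $\mathbb E[e^{-\lambda\tau^*};\tau^*<\tau]\le\eta$. The last assertion follows from Theorem 2.3(a). □

## 3 Regular Boundaries

### 3.1 Patching local sums of squares

Sequences are indexed by large integers $n$. Write $F_n\approx G_n$ on a set if $|F_n-G_n|\le Ke^{-cn}$ there. A sequence of real polynomials is *admissible* if its degrees are $O(n)$ and its coefficients are bounded by $e^{O(n)}$. A sequence of real functions is *tame at $z$* if its members extend holomorphically to a common complex neighborhood of $z$ and are bounded there by $e^{O(n)}$. Admissible sequences are tame everywhere.

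Let $F_n$ be tame at $z$. We use two consequences of Cauchy's estimates.

* Given $\Lambda>0$, the Taylor polynomials of $F_n$ at $z$ of degree $jn$, with $j$ large and fixed, are admissible and lie within $e^{-\Lambda n}$ of $F_n$ on a fixed complex neighborhood of $z$.
* If $F_n\approx0$ on a real neighborhood of $z$, then its first and second derivatives are $\approx0$ near $z$. To see this, apply Markov's inequality on a small cube to those Taylor polynomials.

**Lemma 3.1** *Let $Z$ be compact. For each $z\in Z$ let $O_z$ be an open neighborhood of $z$ and let $p_{z,n}$ be admissible. Suppose $p_{z,n}\approx p_{z',n}$ on $O_z\cap O_{z'}$ for all $z,z'$. Then there are finitely many points $z_i$ and admissible sums of squares $\theta_{i,n}$ such that $p_n=\sum_i\theta_{i,n}p_{z_i,n}$ satisfies $p_n\approx p_{z,n}$ on $Z\cap O_z$ for every $z$.*

*Proof.* Choose a finite subcover $O_{z_i}$. For small $\delta$, the $\delta$-neighborhood $Z_\delta$ of $Z$ has a Borel partition $\{P_i\}$ such that $B_\delta(y)\subset O_{z_i}$ for $y\in P_i$. Take $R>\operatorname{diam}Z_\delta$ and set

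$$\theta_{i,n}(x)=\gamma_N\int_{P_i}\left(1-|x-y|^2/R^2\right)^{2N}dy,\qquad N=jn,$$

where $\gamma_N=O(N^{d/2})$ gives the kernel unit mass on $B_R(x)$. These polynomials are admissible. They are sums of squares because the sums of squares of bounded degree form a closed convex cone.

On $Z$ we have $0\le1-\sum_i\theta_{i,n}\le Ke^{-cN}$, and on $Z\setminus O_{z_i}$ we have $\theta_{i,n}\le Ke^{-cN}$. Fix $j$ so large that $e^{-cN}p_{z_i,n}\approx0$ on $Z$ for all $i$. Then every term on the right of

$$p_n-p_{z_l,n}=\sum_i\theta_{i,n}(p_{z_i,n}-p_{z_l,n})+\Big(\sum_i\theta_{i,n}-1\Big)p_{z_l,n}$$

is $\approx0$ on $Z\cap O_{z_l}$. The assertion for general $z$ follows from the compatibility assumption. □

Let $Y=E$ or $\partial E$. Say that $F_n$ is *locally certified at $z$* if $F_n\approx\sum_j\omega_jt_{j,n}^2$ on a neighborhood of $z$ in $\mathbb R^d$. Here the sum has a fixed finite length, the $\omega_j$ are weights of $Y$, and the $t_{j,n}$ are tame at $z$. This property is preserved by addition and by multiplication with the square of an analytic function.

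One example is needed. Let $s$ be analytic near $z$, with $t_1<s(z)<t_2$, and let $P_n$ be an admissible univariate sequence that is nonnegative on $[t_1,t_2]$. The Markov–Lukács theorem gives

$$P_n(t)=\alpha_n(t)^2+(t-t_1)(t_2-t)\beta_n(t)^2.$$

The polynomials $\alpha_n,\beta_n$ have degree $O(n)$ and are bounded by $e^{O(n)}$ on the middle half of the interval, so they are admissible. Since $(s-t_1)(t_2-s)$ has an analytic square root near $z$, *the sequence $P_n(s)$ is locally certified at $z$.*

**Lemma 3.2** *If an admissible sequence $F_n$ is locally certified at every point of $Y$, then $F_n+Ke^{-cn}\in Q_{Kn}(Y)$ for some $K,c>0$.*

*Proof.* At a point $z\in[-1,1]^d\setminus Y$, some weight $\omega$ is negative, and near $z$

$$F_n=\left(\frac{F_n+1}2\right)^2+\omega\left(\frac{F_n-1}{2\sqrt{-\omega}}\right)^2.$$

Thus $F_n$ is locally certified throughout the cube. Replace the $t_{j,n}$ by Taylor polynomials, taking $\Lambda$ larger than their exponential growth rates. This gives admissible $p_{z,n}\in Q_{O(n)}(Y)$ with $p_{z,n}\approx F_n$ near $z$. By Lemma 3.1 there are $p_n\in Q_{O(n)}(Y)$ with $F_n-p_n\approx0$ on the cube.

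Expand $F_n-p_n=\sum r_\alpha T_\alpha$ in products of Chebyshev polynomials. There are $O(n^d)$ terms, and $|r_\alpha|\le2^d\sup|F_n-p_n|$, so $\sum|r_\alpha|\le Ke^{-cn}$. The univariate identity $1-T_j^2=(1-t^2)(T_j'/j)^2$ and telescoping give $1-T_\alpha^2\in Q_{2|\alpha|}(Y)$. Hence

$$2(1\pm T_\alpha)=(1\pm T_\alpha)^2+(1-T_\alpha^2)\in Q_{2|\alpha|}(Y).$$

It follows that $F_n-p_n+\sum|r_\alpha|\in Q_{O(n)}(Y)$. □

### 3.2 Construction of the certificate

**Lemma 3.3** *For every $\epsilon>0$ there is a polynomial $U$ that satisfies (4) strictly and has $V<U<V+\epsilon$ on $E$.*

*Proof.* Let $\chi$ be a smooth cutoff supported in the interior of $E$ and equal to $1$ near $\Gamma$. Put $V_\delta=\chi\,(V*\phi_\delta)+(1-\chi)V$, where $\phi_\delta$ is a mollifier. Since $V\in C^{1,1}$, we have $L(V*\phi_\delta)=(LV)*\phi_\delta+O(\delta)$. Away from $\Gamma$, $V$ is smooth and $V_\delta\to V$ in $C^2$. Thus $V_\delta\to V$ and $LV_\delta\ge c_0-o(1)$ uniformly, while $-BV_\delta\ge c_1$ on $\partial E$. Add a small fixed multiple of $\varphi$, take $\delta$ small, and approximate by a polynomial in $C^2(E)$. □

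*Proof of Theorem 2.3(a).*

**Step 1: analytic continuation.** By (F1), (F2) and compactness, there is $\rho>0$ such that $V|_{\mathcal C_0}$ extends analytically to $B_{3\rho}(z)$ for every $z\in\overline{\mathcal C_0}$. If $B_\rho(z)$ meets $B_\rho(z')$, then the two larger balls have a convex intersection containing an open subset of $\mathcal C_0$, so the extensions agree there. Decreasing $\rho$, we obtain a function $\widetilde V$ that is analytic near the closure of

$$N=\{x\in\mathbb R^d:\operatorname{dist}(x,\mathcal C_0)<\rho\}.$$

By analyticity, $L\widetilde V=c_0$ on $N$.

Near $z\in\partial\mathcal C_0$, write $\Gamma=\{t=0\}$ with $t$ analytic and $\nabla t\ne0$. One side is $\mathcal C_0$ and the other lies in $\mathcal S$. Since $w$ and $\nabla w$ vanish on $\Gamma$, we have $\widetilde V-g=t^2G$ with $G$ analytic. The equation gives $G\,a\nabla t\cdot\nabla t=h>0$ at $z$, so $G(z)>0$. After decreasing $\rho$ again, we have

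$$\overline N\cap\partial E\subset\mathcal C_0,\qquad V=g<\widetilde V\ \text{ on }(\overline N\cap E)\setminus\overline{\mathcal C_0}, \tag{7}$$

and $\widetilde V-g$ is the square of an analytic function near each point of $N\cap E$.

**Step 2: a second supersolution.** By (7), there is $\epsilon>0$ with $\widetilde V\ge V+2\epsilon$ on $E\cap\partial N$. Take $U$ from Lemma 3.3 and put $s=U-\widetilde V$ and $f=LU-c_0$. Then $s>0$ on $\overline{\mathcal C_0}$ and $s<-\epsilon$ on $E\cap\partial N$. Choose $R>0$ and a compact neighborhood $Z$ of $E$ such that

$$s>R\ \text{ on }\overline{\mathcal C_0},\qquad s<-R\ \text{ on }Z\cap\partial N,\qquad f>\lambda R\ \text{ on }E.$$

The function $\min(\widetilde V,U)=U-s^+$ equals $V$ on $\mathcal C_0$, and its crease $\{s=0\}$ is at positive distance from $\mathcal C_0$. We round off this crease.

**Step 3: local models.** Let $\kappa_n(y)$ be the multiple of $(R^2-y^2)^n$ with integral one over $[-R,R]$. Define the admissible polynomials

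$$\psi_n(t)=\int_{-R}^t(t-y)\kappa_n(y)\,dy.$$

Then $\psi_n(t)\to t^+$ uniformly on $[-R,R]$. Since $\kappa_n$ is even and has exponentially small mass on $R/2\le|y|\le R$, we also have $\psi_n(t)\approx t^+$ for $R/2\le|t|\le R$. The following three open sets cover $Z$, and we attach a model to each.

$$\begin{array}{ll}O_1=\{x\in N:s>R/2\},&\text{model }\widetilde V;\\ O_2=\{x\in N:|s|<R\},&\text{model }U-\psi_n(s);\\ O_3=\mathbb R^d\setminus\{x\in\overline N:s\ge-R/2\},&\text{model }U.\end{array}$$

Each model is tame at the points of its set, and the models agree in the sense of $\approx$ on overlaps. Apply Lemma 3.1 to their Taylor polynomials. We obtain an admissible sequence $p_n$ that is $\approx$ the relevant model, together with two derivatives, near every point of $E$. In particular, $p_n(x_0)\approx V(x_0)$.

**Step 4: the slacks are locally certified.** It suffices to check the models.

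On $O_3$ the slacks are positive at the points in question, so they have analytic square roots.

On $O_1$ the first slack is zero and the second is an analytic square. Near a point of $\partial E$, the third vanishes on $\partial E$, by (7) and (F1). It therefore equals

$$qt=q\left(\frac{t+1}2\right)^2-q\left(\frac{t-1}2\right)^2$$

for some analytic $t$.

The set $O_2$ misses $\overline{\mathcal C_0}$, and hence also $\partial E$. Let $z\in O_2\cap E$. Both $U(z)$ and $\widetilde V(z)$ exceed $g(z)$, so there is a constant $\gamma$ with $s(z)^+<\gamma<U(z)-g(z)$. Write

$$U-\psi_n(s)-g=(U-g-\gamma)+(\gamma-\psi_n(s)).$$

The first term is positive at $z$. For large $n$, the polynomial $\gamma-\psi_n$ is nonnegative on a fixed interval about $s(z)$. Both terms are thus locally certified.

For the remaining slack, use $Ls=f$ and $\psi_n(t)-t\psi_n'(t)=\int_t^Ry\kappa_n(y)\,dy$. The chain rule gives

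$$L\big(U-\psi_n(s)\big)-c_0=(f-\lambda R)\int_s^R\kappa_n(y)\,dy+\lambda\int_s^R(R-y)\kappa_n(y)\,dy+\tfrac12\kappa_n(s)\,|a^{1/2}\nabla s|^2. \tag{8}$$

Near $z$, each term is a sum of analytic squares multiplied by some $P_n(s)$, with $P_n$ admissible and nonnegative on $[-R,R]$. So (8) is locally certified.

**Step 5: conclusion.** By Lemma 3.2, adding $Ke^{-cn}$ to each slack of $p_n$ puts it in the appropriate cone $Q_{Kn}$. By Putinar's theorem [18], a polynomial that is strictly positive on $Y$ lies in some $Q_{M_0}(Y)$. This applies to $L\varphi-1$ and $\varphi-1$ on $E$, and to $-B\varphi-1$ on $\partial E$. Therefore

$$v_n=p_n+Ke^{-cn}\varphi$$

is a certificate of order $O(n)$ with $v_n(x_0)\approx V(x_0)$. Take $n$ proportional to $M$. □

## 4 Cusps

We show that accurate polynomial majorants force $V|_{\mathcal C_0}$ to have a $C^2$ extension, and that this restricts the geometry. No regularity of $\Gamma$ is assumed.

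Let $\Gamma_r$ be the open $r$-neighborhood of $\Gamma$, and let $L^*$ be the formal adjoint of $L$. In $\mathcal C$ we have $L^*w=-h+O(w+|\nabla w|)$. Fix $\rho,h_0>0$ so that $\overline{\Gamma_{4\rho}}$ lies in the interior $E^\circ$, $h\ge h_0$ on $\Gamma_{4\rho}$, and $L^*w\le-h_0/2$ on $\mathcal C\cap\Gamma_{4\rho}$.

### 4.1 Estimates for majorants

We use the weak Harnack inequality [9, Theorem 8.18], chained along balls. If $u\ge0$ and $Lu\ge0$ in a connected open subset of $E^\circ$, and $T,T'$ are nonempty compact subsets of it, then

$$\int_{T'}u\le K\min_Tu. \tag{9}$$

**Lemma 4.1** *Let $\Omega$ be a component of $\mathcal C$ and let $T\subset\Omega\cap E^\circ$ be nonempty and compact. For every majorant $v$, the function $u=v-V$ satisfies*

$$\int_{\Omega\cap\Gamma_{3\rho}}u\le K\min_Tu.$$

*When $\Omega=\mathcal C_0$, the set $T$ can be chosen so that $\min_Tu\le Ku(x_0)$ for every majorant.*

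*Proof.* Take a nonnegative $\chi\in C_c^\infty(\Gamma_{4\rho})$ equal to $1$ on $\Gamma_{3\rho}$. Since $w$ and $\nabla w$ vanish on $\partial\Omega\subset\Gamma$, the function $\chi wI_\Omega$ is $C^{1,1}$ with compact support. As $Lu\ge0$ in $\Omega$,

$$0\le\int\chi wI_\Omega\,Lu=\int_\Omega u\,L^*(\chi w)\le-\frac{h_0}2\int_{\Omega\cap\Gamma_{3\rho}}u+K\int_{T'}u.$$

Here $T'=(\Omega\cap\operatorname{supp}\chi)\setminus\Gamma_{3\rho}$ is a compact subset of $\Omega\cap E^\circ$. Apply (9).

For the last assertion take $T=\{x_0\}$ if $x_0\in E^\circ$. Otherwise, a closed collar of the component of $\partial E$ through $x_0$ lies in $\mathcal C_0$. Let $T$ be its inner boundary and apply (6) at the hitting time of $T$. □

Now let $v_M$ be polynomial majorants of degree at most $M$, with $v_M(x_0)$ bounded. For a fixed large constant $K_0$, the function $v_M+K_0$ is a nonnegative supersolution in $E^\circ$. The last assertion of Lemma 4.1 and (9) bound $v_M$ in $L^1(\Gamma_{4\rho})$. Nikol'skii's inequality $\|p\|_\infty\le KM^{2d}\|p\|_1$ on small cubes, followed by Bernstein's interior inequality, gives

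$$|D^jv_M|\le K_jM^{2d+j}\qquad\text{on }\Gamma_{3\rho},\quad j=0,1,2,\dots \tag{10}$$

**Lemma 4.2** *Let $\Omega$ be a union of components of $\mathcal C$, and fix $\beta>1$ and $k>0$. Let $x\in\overline\Omega\cap\Gamma_{2\rho}$ and $r=M^{-\beta}\le\rho$. Suppose $F$ satisfies bounds of the form (10) on $B_r(x)$, and $\int_{\Omega\cap B_r(x)}|F|\le KM^{-k}$. Then*

$$|D^jF|\le K'M^{-k}r^{-d-j}\quad\text{on }B_r(x),\qquad j=0,1,2,$$

*with $K'$ independent of $x$ and $M$.*

*Proof.* We first show that $\Omega\cap B_r(x)$ contains a ball of radius $cr$, by the nondegeneracy argument of [5]. Pick $x'\in\Omega\cap B_{r/4}(x)$. In $\Omega\cap B_{r/4}(x')$ we have $Aw=h+\lambda w\ge h_0$. Hence $w(y)-\gamma|y-x'|^2$ is $A$-subharmonic there for a fixed small $\gamma$. It is positive at $x'$ and nonpositive on $\partial\Omega$. So some $y\in\Omega$ with $|y-x'|=r/4$ has $w(y)\ge\gamma r^2/16$. Since $w(y)\le K\operatorname{dist}(y,\Gamma)^2$, a ball $B_{cr}(y)$ has the required property.

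Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $n-1$. For $j\le2$, on $B_r(x)$,

$$r^j|D^j(F-P)|\le KM^{2d-(\beta-1)n}\le KM^{-k}$$

if $n$ is fixed and large. Equivalence of norms on polynomials of degree less than $n$, after rescaling, gives

$$r^j|D^jP|\le Kr^{-d}\int_{B_{cr}(y)}|P|\le Kr^{-d}M^{-k}$$

on $B_r(x)$. Add the two estimates. □

**Lemma 4.3** *Let $\Omega$ be a union of components of $\mathcal C$. Suppose $\int_{\Omega\cap\Gamma_{3\rho}}(v_M-V)=O(M^{-k})$ for some $k>d+2$. Then near each $z\in\partial\Omega$, either $E\setminus\Omega$ is a null set or $\Omega$ is one side of a $C^1$ hypersurface through $z$.*

*Proof.* Choose $\beta>1$ with $\beta(d+2)<k$, and put $M_i=2^i$ and $r_i=M_i^{-\beta}$. Let $\chi_i$ be a smooth function equal to $1$ on $\Omega$, supported within distance $r_i/2$ of $\Omega$, with $|D^j\chi_i|\le Kr_i^{-j}$ for $j\le2$. For large $i_0$, set

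$$G=v_{M_{i_0}}-g+\sum_{i\ge i_0}\chi_i\,(v_{M_{i+1}}-v_{M_i}).$$

By Lemma 4.2, the $i$th term has $C^2(\Gamma_\rho)$ norm $O(M_i^{\beta(d+2)-k})$. Thus $G\in C^2(\Gamma_\rho)$. On $\Omega\cap\Gamma_\rho$ the series telescopes, and $G=w$.

By continuity, $G=0$ and $\nabla G=0$ on $\partial\Omega$, and $\frac12\sum a_{ij}\partial_{ij}G(z)=h(z)>0$. Choose a direction $e$ with $\partial_{ee}G(z)>0$. Near $z$, the set $\{\partial_eG=0\}$ is a $C^1$ hypersurface containing $\partial\Omega$. Each of its two sides is connected and misses $\partial\Omega$, so it either lies in $\Omega$ or is disjoint from $\Omega$. At least one side lies in $\Omega$. If both do, the first alternative holds. Otherwise the second holds, since $\Omega$ is open. □

### 4.2 Proof of Theorem 2.3(b)

Let $z\in\partial\mathcal C_0$ be a cusp. By (5), choose polynomial majorants $v_M$ of degree at most $M$ such that $u_M=v_M-V$ satisfies $u_M(x_0)\le\underline\varepsilon_M+e^{-M}$.

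Suppose first that $\mathcal C$ is connected and $\underline\varepsilon_M=O(M^{-k})$ with $k>d+2$. Lemmas 4.1 and 4.3 show that $\mathcal S$ is null near $z$ or has density $1/2$ at $z$. Neither is possible at a cusp. This proves the second assertion.

For the first assertion, suppose that $\underline\varepsilon_M=O(M^{-k})$ for every $k$. Since $\mathcal S$ is not null near $z$, the same lemmas show that $\mathcal C_0$ is one side of a hypersurface near $z$. By (F2), $V|_{\mathcal C_0}$ has an analytic extension $\widetilde V$ near $z$. We show that a second component of $\mathcal C$ touches $\mathcal C_0$ at $z$, and that the majorants must be accurate on it as well. Take $z=0$, let $e$ be the unit normal pointing out of $\mathcal C_0$, and put $H=\widetilde V-V$.

**Step 1: the second component.** The function $H$ is $C^{1,1}$, vanishes on $\mathcal C_0$, and satisfies $LH=-hI_{\mathcal S}$. The rescalings $r^{-2}H(rx)$ are locally bounded in $C^{1,1}$. Because $\mathcal S$ has density zero at $0$, every limit $H_0$ as $r\to0$ solves $\sum a_{ij}(0)\partial_{ij}H_0=0$ in $\mathbb R^d$. It vanishes on a half-space, so it is zero. Thus $H=o(|x|^2)$. As in Step 1 of Section 3.2, $\widetilde V-g=\gamma(x\cdot e)^2+O(|x|^3)$ with $\gamma>0$. Hence

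$$w=\gamma(x\cdot e)^2+o(|x|^2).$$

Let $t(x)=x\cdot e-\delta|x|$, with $0<\delta\le1/2$. Where $t>0$ we have $|\nabla t|\ge1/2$ and $t\le|x|$, so

$$A(t^{3/2})\ge t^{-1/2}\,(c-K\delta-K|x|).$$

Fix $\delta$ and then $r_0$ so small that $L(t^{3/2})\le0$ on $\{t>0\}\cap B_{r_0}(0)$. Decrease $r_0$ so that the cone

$$\{x\cdot e>\delta|x|/2,\ |x|<2r_0\}$$

lies in $\mathcal C\setminus\mathcal C_0$. This cone is contained in a component $\mathcal C_1\ne\mathcal C_0$.

Put $T_r=\{t\ge0,\ |x|=r\}$ for $r\le r_0$. Suppose $u$ is continuous and nonnegative on $\{t\ge0,\ |x|\le r\}$, with $Lu\ge0$ in the interior. Comparison with $(t/r)^{3/2}\min_{T_r}u$ gives

$$\min_{T_r}u\le3\theta^{-3/2}u(\theta re),\qquad0<\theta<1. \tag{11}$$

**Step 2: $H$ vanishes to infinite order in the cone.** Lemma 4.2, with $\Omega=\mathcal C_0$ and $\beta=2$, shows that for every $k$

$$|v_M-\widetilde V|\le K_kM^{-k}\qquad\text{on }B_{M^{-2}}(0). \tag{12}$$

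Since $v_M\ge V$, it follows that $H(x)\ge-K_k|x|^k$ for every $k$.

Let $\alpha(r)=\max_{T_r}|H|$. The function $u=H+K_k(2r)^k$ is nonnegative on $B_{2r}(0)$ and satisfies $Lu=\lambda K_k(2r)^k$ in $\mathcal C_1$. The scale-invariant Harnack inequality near $T_r$ gives $\max_{T_r}u\le K\min_{T_r}u+K_k'r^k$, with $K$ independent of $r$ and $k$. Combining this with (11),

$$\alpha(r)\le K\theta^{-3/2}\alpha(\theta r)+K_{k,\theta}\,r^k.$$

Fix $\theta$ so small that $K\theta^{-3/2}\le\theta^{-7/4}$. Iterating $j$ times gives

$$\alpha(r)\le\theta^{-7j/4}\alpha(\theta^jr)+K_{k,\theta}\,r^k\sum_{i<j}\theta^{(k-7/4)i}.$$

The first term tends to zero because $\alpha(r)=O(r^2)$. Hence $\alpha(r)=O(r^k)$ for every $k\ge2$.

**Step 3: conclusion.** By (12) and Step 2, the value of $u_M=(v_M-\widetilde V)+H$ at $M^{-2}e/2$ is $O(M^{-k})$ for every $k$. Apply (11) to $u_M$ with $r=r_0$. This costs only a factor $KM^3$, so $\min_{T_{r_0}}u_M=O(M^{-k})$ for every $k$.

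Lemma 4.1, applied to $\mathcal C_1$, now shows that Lemma 4.3 applies to $\Omega=\mathcal C_0\cup\mathcal C_1$. Its first alternative fails because $0$ is a cusp. Its second fails because $\Omega$ has lower density greater than $1/2$ at $0$. This contradiction completes the proof. □

## 5 Brownian Motion in Several Dimensions

Both cases of Theorem 2.3 occur in every dimension $d\ge2$. Let $X$ be Brownian motion with normal reflection in a ball, and let $g=c_1=0$, so that $h=-c_0$. The subharmonicity argument in Lemma 4.2 shows that, for a ball in the interior of the state space,

$$c_0\le-\Lambda<0\text{ on }B_r(x)\ \text{ and }\ \sup_{B_r(x)}V<\Lambda r^2/d\quad\Longrightarrow\quad x\in\mathcal S. \tag{13}$$

**Example 5.1** *Concave running reward.*

Let $c_0$ be any concave polynomial that is positive somewhere and tends to $-\infty$ at infinity. Consider first the problem on $\mathbb R^d$. Its value function is bounded, so (13) shows that $\mathcal C$ is bounded. Reflection on a sufficiently large sphere therefore leaves $V$ unchanged. Condition 2.2 holds, because $0$ is a regular value of $c_0$.

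Fix $y$ with $c_0(y)>0$ and $\theta>1$, and put $\Phi(x)=y+\theta(x-y)$. Concavity gives $c_0\circ\Phi\le\theta c_0$. Where $V_\theta=\theta^{-3}V\circ\Phi$ is positive,

$$LV_\theta=\lambda(1-\theta^2)V_\theta+\theta^{-1}c_0\circ\Phi\le c_0\le LV.$$

The maximum principle gives $V_\theta\le V$, so $\Phi(\mathcal S)\subset\mathcal S$. Letting $y$ range over a ball shows that $\mathcal S$ contains an open cone at each point of $\Gamma$. Thus $\varepsilon_M=O(e^{-cM})$ for every such $c_0$ and every $x_0\in\mathcal C$.

**Example 5.2** *Merging stopping regions.*

Let $E=\{|x|\le2\}$, $\lambda=1$ and $c_0=(|x|^2-1)p(x)$. Here $p$ is a polynomial that is positive on $E$ and satisfies $1<p<2$ for $1\le|x|\le2$. Then $V\le6$. The annulus $1<|x|\le2$ lies in $\mathcal C$, and Hopf's lemma gives $\mathcal S\subset B_1(0)$, so Condition 2.2 holds. The region $\mathcal C$ is connected, since the maximum principle excludes a component on which $c_0<0$.

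Let $y_\pm=(\pm\frac12,0,\dots,0)$. By Weierstrass approximation, choose two such polynomials as follows, with $\Lambda$ large and $\eta$ small.

* $p_1>\Lambda$ on $B_{3/4}(0)$.
* $p_0>\Lambda$ on $B_{1/8}(y_\pm)$. On the slab $|x_1|\le1/4$ in $E$, $p_0<2$, and $p_0<\eta$ where also $|x|\le1-\eta$.

Let $\mathcal S_t$ be the stopping region for $(1-t)p_0+tp_1$. By (13), the points $y_\pm$ are interior to every $\mathcal S_t$, and they are connected in $\mathcal S_1$. For $t=0$ we have $c_0\ge(|x|^2-1)^+-4\eta$ on the slab. Waiting until the process leaves the slab then earns a positive reward from every point with $x_1=0$. So $y_\pm$ are not connected in $\mathcal S_0$.

The value function depends continuously on $t$ in the supremum norm, and Hausdorff limits of connected compact sets are connected. Hence there is a least $t^*>0$ for which $y_\pm$ lie in one component of $\mathcal S_{t^*}$.

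Suppose $\mathcal S_{t^*}$ has no cusp. By (F2), its interior and regular points form a relatively open subset that is a manifold with boundary. The remaining points, near which $\mathcal S_{t^*}$ is null, also form a relatively open subset. The component containing $y_\pm$ is therefore a connected manifold with boundary, and a path in its interior joins $y_-$ to $y_+$. By (13), this path remains in $\mathcal S_t$ for $t$ slightly less than $t^*$, a contradiction.

Thus a cusp exists at $t^*$. For that problem, and every $k>d+2$, we have $\underline\varepsilon_M\ge M^{-k}$ infinitely often.

## 6 The Lookback Option

### 6.1 Drifted and geometric Brownian motion

After the dimension reductions in [10, Sections 3 and 4], the state is a diffusion reflected at $z_-=0$ or $z_-=1$. The reward is $g(z)=z-z_-$, and the optimal rule stops at a threshold $b^*$. Assume the initial state satisfies $z_0<b^*$. Add a reflecting barrier at any $z_+>b^*$; this does not change the value, since $V'(z_+)=1>0$. The function $h$ is affine and nonconstant. Hence Conditions 2.1 and 2.2 hold, and Theorem 2.3(a) gives exponential convergence with no search over thresholds.

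The next proposition shows that the form of this rate is optimal, and that Hausdorff conditions alone do not achieve it. Part (ii) reflects the known inability of such linear relaxations to certify an interior zero exactly [13].

**Proposition 6.1** *(i) For geometric Brownian motion, $\underline\varepsilon_M\ge e^{-KM}$ for infinitely many $M$.*

*(ii) In either model, let $\mu_1$ consist of nonnegative masses at $z_\pm$, and impose on $\mu_0$ and $\nu$ only the Hausdorff conditions of order $M+\ell$ on $[z_-,z_+]$. Then the error of (3) is at least $c/M$.*

*Proof.* Applying (6) at hitting times shows that every majorant satisfies

$$0\le v-V\le K\,(v(z_0)-V(z_0))\qquad\text{on }[z_0,b^*]. \tag{14}$$

If (i) failed, (5), (14) and Bernstein's theorem would make $V|_{[z_0,b^*]}$ the restriction of an entire function. But there $V$ is a combination of a positive and a negative power of $z$, and $V'(1)=0$ forces both coefficients to be nonzero.

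For (ii), let $\epsilon$ be the error. Linear programming duality gives a majorant with $v(z_0)-V(z_0)=\epsilon$ such that $p=v-g$ is a nonnegative combination of the products $(z-z_-)^i(z_+-z)^j$, $i+j\le M+\ell$. Each product, multiplied by $e^{KMz^2}$, is log-convex near $b^*$. The same is therefore true of $p$. With $\delta=M^{-1/2}$, this gives

$$p(b^*-\delta)^2\le K\,p(b^*)\,p(b^*-2\delta).$$

Since $w(b^*-\delta)$ is of exact order $\delta^2$, (14) yields $\delta^4\le K\epsilon(\epsilon+\delta^2)$. Thus $\epsilon\ge c\delta^2$. □

### 6.2 Regime switches

Theorem 2.3(a) does not extend to the third example of [10], for which less stable computations were reported. Consider its reduced model with two regimes and positive volatilities, switching rates and effective discount rates. Assume that the continuation region in regime $i$ is $[1,k_i)$, and that $z_0<k_1<k_2$.

The value $V_1$ in the first regime is analytic on $[1,k_1]$, exceeds $z-1$ to the left of $k_1$, and equals $z-1$ to the right. Let $j$ be the order of its first derivative to jump at $k_1$. By smooth fit $j\ge2$, with equality unless $V_1''$ happens to be continuous.

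**Proposition 6.2** *In this model the maximizing program with test polynomials of degree at most $M$ has error at least $cM^{-j-1}$. This remains true if its variables are measures restricted to the supports of the optimal ones.*

*Proof.* It suffices to treat restricted supports. The analogues of (5) and (6) hold, with (4) imposed only on those supports; a Slater point is $K_1-K_2z$ in both regimes. Let $(v_1,v_2)$ be dual feasible with error $\epsilon$. By Itô's formula, $v_1\ge V_1$ on $[1,k_2]$. Fix a small $\delta>0$.

Each state $(y,1)$ with $y\in[k_1-\delta,k_1]$ is reached by time $\tau^*$ with discounted probability at least $c$. So (6) gives $v_1-V_1\le K\epsilon$ on that interval.

On $(k_1,k_1+\delta]$ the optimal stopping measure in regime 1 has a density bounded below. This density is the rate of switching from regime 2 times the discounted occupation density of regime 2. Applying (6) at $\tau^*$ and combining the two intervals, we obtain

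$$\int_{k_1-\delta}^{k_1+\delta}|v_1-V_1|\,dz\le K\epsilon.$$

On this interval $V_1$ is a nonzero multiple of $((z-k_1)^+)^j$ plus a function whose $(j+1)$st derivative has bounded variation. By Nikol'skii's estimates (see [21]), the best $L^1$ approximation of degree $M$ has error of exact order $M^{-j-1}$ for the first function and $O(M^{-j-2})$ for the second. Hence $\epsilon\ge cM^{-j-1}$. □

A switch of regime can carry the process into the interior of the stopping region. An accurate dual solution must then follow the value function on both sides of $k_1$, which removes the freedom used in Section 3.

## References

[1] F. Bach and A. Rudi, Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials, *SIAM J. Optim.*, **33** (2023), 2137–2159.

[2] A. Bensoussan and J.-L. Lions, *Applications of Variational Inequalities in Stochastic Control*, North-Holland, Amsterdam (1982).

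[3] I. Blank and K. Teka, The Caffarelli alternative in measure for the nondivergence form elliptic obstacle problem with principal coefficients in VMO, *Comm. Partial Differential Equations*, **39** (2014), 321–353.

[4] A.T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638 (2026).

[5] L.A. Caffarelli, The regularity of free boundaries in higher dimensions, *Acta Math.*, **139** (1977), 155–184.

[6] M.J. Cho and R.H. Stockbridge, Linear programming formulation for optimal stopping problems, *SIAM J. Control Optim.*, **40** (2002), 1965–1982.

[7] S. Christensen, A method for pricing American options using semi-infinite linear programming, *Math. Finance*, **24** (2014), 156–172.

[8] A. Friedman, *Variational Principles and Free-Boundary Problems*, Wiley, New York (1982).

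[9] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin (1983).

[10] K. Helmes and R.H. Stockbridge, Linear programming approach to the optimal stopping of singular stochastic processes, *Stochastics*, **79** (2007), 309–335.

[11] D. Henrion, M. Junca and M. Velasco, Moment-SOS hierarchy and exit time of stochastic processes, arXiv:2101.06009 (2021).

[12] D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, *Ann. Scuola Norm. Sup. Pisa (4)*, **4** (1977), 373–391.

[13] J.B. Lasserre, Semidefinite programming vs. LP relaxations for polynomial programming, *Math. Oper. Res.*, **27** (2002), 347–360.

[14] J.B. Lasserre and T. Prieto-Rumeau, SDP vs. LP relaxations for the moment approach in some performance evaluation problems, *Stoch. Models*, **20** (2004), 439–456.

[15] P.-L. Lions and A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, *Comm. Pure Appl. Math.*, **37** (1984), 511–537.

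[16] C.B. Morrey, *Multiple Integrals in the Calculus of Variations*, Springer, New York (1966).

[17] W. Pleśniak, Markov's inequality and the existence of an extension operator for $C^\infty$ functions, *J. Approx. Theory*, **61** (1990), 106–117.

[18] M. Putinar, Positive polynomials on compact semi-algebraic sets, *Indiana Univ. Math. J.*, **42** (1993), 969–984.

[19] C. Schlosser and M. Tacchi, Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy, arXiv:2403.05934 (2024).

[20] C. Schlosser, M. Tacchi and A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436 (2024).

[21] A.F. Timan, *Theory of Approximation of Functions of a Real Variable*, Pergamon, Oxford (1963).

[22] Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares, arXiv:2610.26976 (2026).
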